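\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\clip}{clip}
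\DeclareMathOperator{\dist}{dist}

\title{A Connectivity--Sensitivity Law for Neural Networks with Applications to Network Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Covering numbers limit how far a neural network can be compressed. The limits they give weaken as the compressed network gets deeper, and they disappear when its activation functions are arbitrary. This paper establishes a limit that is independent of depth, weight magnitude, weight precision, and activation functions. It is expressed through sensitivity, the mean squared norm of the input--output Jacobian. Consider ReLU networks with $d$ inputs, width $W$, and $W$ outputs, and allow the compressed network to be $K$ times as sensitive as the original, where $2\le K\le d$. We show that the number of nonzero weights needed is $dW/K$, up to factors polynomial in the depth of the original network and polylogarithmic in the other parameters. The lower bound holds for all computation graphs with locally Lipschitz gates and rests on a covering number bound for their Jacobians. The upper bound is attained, for every network and every $K$, by ReLU networks with weights in $[-1,1]$. The law also holds for typical Gaussian networks of any fixed depth. In particular, approximating such a network on $[0,1]^W$ with $s\le W^2$ weights forces a Lipschitz constant of order at least $W/\sqrt{s\log(W)}$.
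\end{abstract}

\section{Introduction}

A dense layer with $d$ inputs and $W$ outputs has $dW$ weights. Pruning, factorization, and distillation all try to reproduce the input--output relation of a network with fewer. To know how much such methods can achieve, one needs lower bounds that hold for every way of building the smaller network.

Ou and B\"olcskei \cite{OB} approach this question through covering numbers. For scalar-valued ReLU networks of width $W$, depth $L$, and weight magnitude $B$, they show that the metric entropy at scale $\eps$ is of order $W^2L\log((W+1)^LB^L/\eps)$. They then derive a necessary condition for one class of networks to approximate another \cite[Theorem 2.1 and Corollary 3.2]{OB}. Since the entropy is quadratic in $L$, this condition constrains only the product of the number of weights and the depth of the compressed network. For a layer with $W^2$ weights it does not exclude a very deep replacement with about $W$ weights. Bounds based on the VC dimension \cite{BHLM} have the same limitation. With arbitrary activation functions there is no entropy obstruction at all: one gate can compute the index of the grid cell containing the input, and each output gate can look up its value, so that $d+W$ connections approximate any continuous map in $L^2$.

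We show that in all of these cases compression has a definite price, which is paid in \emph{sensitivity},
\[
\cS(F)=\int_{[0,1]^d}\|DF(x)\|_{\HS}^2\,dx .
\]
This is the factor by which $F$ amplifies the power of infinitesimal white noise at its input.

The paper makes three contributions. The first is a lower bound. A network that approximates a typical dense layer, and is at most $K$ times as sensitive, has at least of order $dW/(K\log(W))$ connections. Nothing is assumed about its graph, its depth, or its weights, and each node may apply any locally Lipschitz function. The bound therefore covers skip connections, multiplicative and softmax units, learned activation functions, and activation functions of infinite VC dimension. The proof covers the set of Jacobians of small networks, which has low metric entropy even when the set of their realizations does not.

The second contribution is a matching construction. For every ReLU network and every $K\in[2,d]$, we find an approximating ReLU network with about $dW/K$ weights whose sensitivity is larger by a factor of at most $K$. This factor is incurred once for the whole network and does not compound over its layers. Together, the two bounds say that connectivity and sensitivity are exchanged in inverse proportion, and that no activation function gives a substantially better exchange rate than the ReLU.

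Third, we apply the law. We show that it holds for typical deep networks, we derive bounds on Lipschitz constants and on the accuracy of gradients, and we combine it with the entropy bound to determine the limits of compressing a layer under a depth budget.

The closest earlier construction is that of Vardi, Yehudai, and Shamir \cite{VYS}, who simulate any network by one of width $O(d)$ with about $W^2L^2$ parameters, without control of derivatives. Wang, Wang, and Ziyin \cite{WWZ} compress networks with analytic activation functions in fixed input dimension. Our lower bound is similar in form to the law of robustness of Bubeck and Sellke \cite{BS}. That law concerns the interpolation of noisy labels, requires a Lipschitz parametrization with bounded parameters, and loses a factor depending on depth. Differentiating a smooth computation to obtain linear constraints is an old idea, see e.g. \cite{Abelson}, and linear circuits are a classical object of complexity theory \cite{Valiant}. The same inverse proportion appears between sparsity and variance in randomized matrix sparsification \cite{AM}. Further borrowed techniques are credited where they are used.

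The result has three limitations. The two bounds differ by a polynomial in $\log((W+1)^LB^L/\eps)$, so they determine the exponent when this quantity is $W^{o(1)}$. The law concerns vector-valued networks, such as blocks of hidden layers; for the scalar outputs considered in \cite{OB} our lower bound is trivial. Finally, our construction controls the Jacobian in mean square, and we do not show that the bound on Lipschitz constants is tight.

Section~\ref{sec:law} states and proves the law, and Section~\ref{sec:applications} contains the applications. Notation is collected in Appendix~\ref{app:notation}, and two constructions are deferred to Appendix~\ref{app:proofs}.

\subsection{Important Definitions}

We use the network model of \cite{OB}, with vector-valued outputs.

\begin{definition}
A ReLU network of depth $L$ is a sequence $((A_\ell,v_\ell))_{\ell=1}^L$ with $A_\ell\in\R^{N_\ell\times N_{\ell-1}}$ and $v_\ell\in\R^{N_\ell}$. It realizes the map
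\[
x\mapsto A_L\,\rho(\cdots\rho(A_1x+v_1)\cdots)+v_L,
\]
where $\rho(t)=\max\{t,0\}$ acts elementwise. Its width is $\max_{0\le\ell\le L}N_\ell$. Its weight magnitude is the largest absolute value of an entry of the $A_\ell$ and $v_\ell$, and its connectivity is the number of nonzero entries. We write $\cV(d,W,L,B)$ for the set of maps $\R^d\to\R^W$ realized with width at most $W$, depth at most $L$, and weight magnitude at most $B$.
\end{definition}

Lower bounds will be proved in a much larger model.

\begin{definition}
A circuit with $d$ inputs and $m$ outputs is a finite directed acyclic graph in which $d$ source nodes carry the variables $x_1,\dots,x_d$. Every other node, called a gate, applies a real-valued locally Lipschitz function to the values of its in-neighbors, and $m$ distinct gates are designated as outputs. The connectivity of the circuit is its number of edges. The circuit is linear if every gate applies a linear form.
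\end{definition}

A ReLU network of connectivity $s$ is a circuit of connectivity at most $s$. We use the same symbol for a network or circuit and for the map it realizes.

\begin{definition}
Let $f,F:\R^d\to\R^m$ be locally Lipschitz. We call $F$ a $(K,\eps)$-approximant of $f$ if
\[
\|F-f\|_{L^2}\le\eps\qquad\text{and}\qquad \cS(F)\le K\,\cS(f)+\eps .
\]
\end{definition}

\section{The Connectivity--Sensitivity Law}
\label{sec:law}

The main result of the paper is the following.

\begin{theorem}
\label{thm:main}
Let $d,W,L\in\N$, $B\ge1$, $\eps\in(0,1/8)$, and $K\in\R$, with $2\le K\le d\le W$, and set
\[
b:=\biggl\lceil\log\biggl(\frac{(W+1)^LB^L}{\eps}\biggr)\biggr\rceil .
\]
If $W\ge60$, there is an $f\in\cV(d,W,L,B)$ such that every circuit that is a $(K,\eps)$-approximant of $f$ has connectivity at least
\begin{equation}
\label{eq:lower}
\frac{c}{\log(W)}\cdot\frac{dW}{K}.
\end{equation}
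Conversely, for all $W\ge2$, every $f\in\cV(d,W,L,B)$ has a $(K,\eps)$-approximant that is a ReLU network of weight magnitude at most $1$, depth at most $Cb^3W$, and connectivity at most
\begin{equation}
\label{eq:upper}
C\,b^4\cdot\frac{dW}{K}.
\end{equation}
Here $c,C>0$ are absolute constants.
\end{theorem}

\begin{proof}
See Section~\ref{sub:lower} for \eqref{eq:lower} and Section~\ref{sub:upper} for \eqref{eq:upper}.
\end{proof}

The quantity $b$ is, up to constants, the metric entropy per weight determined in \cite[Theorem 2.1]{OB}. The networks attaining \eqref{eq:upper} contain weights with about $bW$ binary digits. What they save is connections, and hence arithmetic operations; the number of stored bits remains subject to the entropy bound. The lower bound permits weights of infinite precision.

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}
\label{sub:lower}

The argument has three steps. The Jacobian of a small circuit lies in a set of low metric entropy. Every matrix in that set is nearly orthogonal to a Gaussian matrix. A good approximant must nevertheless correlate with the target, so its Jacobian has to be large.

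Fix $d,m\in\N$. For $s\in\N$, let $\cJ_s\subseteq\R^{m\times d}$ be the set of matrices of the maps realized by linear circuits of connectivity at most $s$, and put
\[
\cJ_s^1:=\{J\in\cJ_s:\|J\|_{\HS}\le1\},\qquad \omega_s:=s\log(2sdm).
\]
The set $\cJ_s$ is closed under multiplication by scalars, as one sees by rescaling the coefficients on the edges that leave the input nodes.

\begin{lemma}
\label{lem:jacobian}
If $F$ is a circuit of connectivity at most $s$, then $DF(x)\in\cJ_s$ for almost every $x$.
\end{lemma}

\begin{proof}
The value of each node is a locally Lipschitz function of $x$. By Rademacher's theorem, all of these functions are differentiable at almost every $x$. Fix such an $x$ and a gate with value $\phi\circ u$, where $u$ is the vector of values of its in-neighbors. If $Du(x)y=0$, then $u(x+ty)=u(x)+o(t)$. As $\phi$ is locally Lipschitz, the derivative of $\phi\circ u$ in direction $y$ then vanishes. Hence $\nabla(\phi\circ u)(x)$ is orthogonal to the kernel of $Du(x)$, that is, it is a linear combination of the gradients of the in-neighbors. Replace each gate by the corresponding linear form. By induction along the graph, the resulting linear circuit realizes $y\mapsto DF(x)y$.
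\end{proof}

We next need Warren's bound in the form of \cite[Theorem 8.3]{AB}: for polynomials $p_1,\dots,p_M$ of degree at most $\Delta$ in $s\le M$ real variables, the vector $(1_{p_i(\theta)\ge0})_{i=1}^M$ takes at most $2(2eM\Delta/s)^s$ values.

\begin{lemma}
\label{lem:covering}
We have $\log\bigl(N((dm)^{-1/2},\cJ^1_s,\|\cdot\|_{\HS})\bigr)\le C\omega_s$.
\end{lemma}

\begin{proof}
Repeatedly delete gates that are not outputs and have no outgoing edge. At most $d+m+s$ nodes remain, so there are at most $((d+m+s)^2+1)^s$ graphs to consider. Fix one of them. Each entry $J_{ij}$ is a sum over paths of products of edge coefficients, hence a polynomial of degree at most $s$ in $s$ variables. Apply Warren's bound, with $M=3d^2m^2+s$, to the polynomials $J_{ij}-k/(dm)$, where $k\in\Z$ and $|k|\le dm$. They have at most $2(2eM)^s$ sign patterns. Two matrices in $\cJ_s^1$ with the same pattern differ by at most $1/(dm)$ in each entry, and thus by at most $(dm)^{-1/2}$ in Hilbert--Schmidt norm. One representative for each graph and each pattern gives the desired covering.
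\end{proof}

\begin{lemma}
\label{lem:gaussian}
Let $M:[0,1]^d\to\R^{q\times d}$ be measurable with $\|M(x)\|_{\op}\le\Lambda$ almost everywhere, and let $A\in\R^{m\times q}$ have independent standard Gaussian entries. With probability at least $1-1/m$, for all $s\in\N$ and all circuits $F$ of connectivity at most $s$,
\[
\biggl(\int\langle DF(x),AM(x)\rangle\,dx\biggr)^2\le C\Lambda^2\,\omega_s\,\cS(F).
\]
\end{lemma}

\begin{proof}
Define
\[
Y_s(A,x):=\sup_{J\in\cJ_s^1}|\langle J,AM(x)\rangle|,\qquad Z_s(A):=\|Y_s(A,\cdot)\|_{L^2}.
\]
By Lemma~\ref{lem:jacobian} and the Cauchy--Schwarz inequality, the left-hand side in the statement is at most $Z_s(A)^2\cS(F)$. It thus suffices to bound $Z_s(A)$.

Fix $x$. For $J\in\cJ_s^1$, the variable $X_J=\langle JM(x)^T,A\rangle$ is a centered Gaussian of variance at most $\Lambda^2$, so $\E\exp(X_J^2/(4\Lambda^2))\le\sqrt2$. Let $\mathcal{C}$ be the covering of Lemma~\ref{lem:covering}. Jensen's inequality gives $\E\max_{J\in\mathcal{C}}X_J^2\le4\Lambda^2\ln(\sqrt2\,|\mathcal{C}|)$. Moreover,
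\[
Y_s(A,x)\le\max_{J\in\mathcal{C}}|X_J|+\frac{\|AM(x)\|_{\HS}}{\sqrt{dm}},\qquad \E\|AM(x)\|_{\HS}^2\le dm\Lambda^2 .
\]
Squaring and integrating over $x$, we get $\E Z_s(A)^2\le C\Lambda^2\omega_s$.

The function $Z_s$ is a seminorm with $Z_s(A)\le\Lambda\|A\|_{\HS}$, so it is $\Lambda$-Lipschitz. Gaussian concentration \cite[Theorem 5.6]{BLM} states that such a function exceeds its mean by $t$ with probability at most $e^{-t^2/(2\Lambda^2)}$. For $t=2\Lambda\sqrt{\omega_s}$ this is at most $(2m)^{-2s}$, and these probabilities sum to at most $1/m$.
\end{proof}

The next result applies to every network whose last layer is random, whatever its earlier layers compute.

\begin{proposition}
\label{prop:random}
Let $h:[0,1]^d\to\R^q$ be $\Lambda$-Lipschitz with $\Var(h)\ge\kappa d\Lambda^2$, where $\kappa,\Lambda>0$. Let $A\in\R^{m\times q}$ have independent standard Gaussian entries, and put $f=Ah$. With probability at least $1-18/m$, we have $\cS(f)\ge\Var(f)\ge\frac m2\Var(h)$, and the following statements hold for all $s\in\N$ and all circuits $F$ of connectivity at most $s$.
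\begin{enumerate}
\item[(i)] If $\|F-f\|_{L^2}^2\le\frac14\Var(f)$, then $\omega_s\,\cS(F)\ge c\,\kappa^2\,dm\,\cS(f)$.
\item[(ii)] Without any assumption on the approximation error,
\[
\biggl(\int\langle DF,Df\rangle\,dx\biggr)^2\le\frac{C\omega_s}{\kappa\,dm}\,\cS(F)\,\cS(f).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\xi,\xi'$ be independent standard Gaussian vectors in $\R^d$, and let $\xi_t=t\xi+\sqrt{1-t^2}\,\xi'$. For Lipschitz $u_1,u_2:\R^d\to\R$, we have the classical identity
\begin{equation}
\label{eq:covariance}
\E[u_1(\xi)u_2(\xi)]-\E[u_1(\xi)]\,\E[u_2(\xi)]=\int_0^1\E\langle\nabla u_1(\xi),\nabla u_2(\xi_t)\rangle\,dt .
\end{equation}
Indeed, if $a_k$ is the inner product of the degree-$k$ Hermite components of $u_1$ and $u_2$, then the integrand equals $\sum_{k\ge1}kt^{k-1}a_k$.

Let $\Phi$ apply the standard Gaussian distribution function to each coordinate. Then $\Phi(\xi)$ is uniform on the cube and $D\Phi$ is diagonal with $\|D\Phi\|_{\op}\le1$. Apply \eqref{eq:covariance} to corresponding coordinates of $F\circ\Phi$ and $f\circ\Phi$, and sum. This yields
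\[
\Cov(F,f)=\int\langle DF(x),AM(x)\rangle\,dx,
\]
where
\[
M(\Phi(\xi)):=\int_0^1\E\bigl[Dh(\Phi(\xi_t))\,D\Phi(\xi_t)\bigm|\xi\bigr]\,dt\;D\Phi(\xi).
\]
The field $M$ depends on neither $A$ nor $F$, and $\|M(x)\|_{\op}\le\Lambda$. Identity \eqref{eq:covariance} and the Cauchy--Schwarz inequality also give $\Var(f)\le\cS(f)$.

Each of $\Var(f)$ and $\cS(f)$ is a sum, over the $m$ rows of $A$, of independent copies of a positive semidefinite Gaussian quadratic form. The means of these forms are $\Var(h)$ and $\cS(h)\le d\Lambda^2$, respectively, and the variance of such a form is at most twice its squared mean. By Chebyshev's inequality, with probability at least $1-16/m$,
\begin{equation}
\label{eq:sandwich}
\tfrac12\kappa\,dm\Lambda^2\le\tfrac m2\Var(h)\le\Var(f)\le\cS(f)\le\tfrac32\,dm\Lambda^2 .
\end{equation}
We intersect this event with the two events that Lemma~\ref{lem:gaussian} provides for the fields $M$ and $Dh$.

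Under the assumption in (i), we have $\Cov(F,f)\ge\Var(f)-\|F-f\|_{L^2}\sqrt{\Var(f)}\ge\frac12\Var(f)$. Therefore
\[
\bigl(\tfrac14\kappa\,dm\Lambda^2\bigr)^2\le\Cov(F,f)^2\le C\Lambda^2\omega_s\,\cS(F),
\]
and (i) follows from the last inequality in \eqref{eq:sandwich}. For (ii), note that $Df=A\,Dh$, and that $\Lambda^2\le2\cS(f)/(\kappa dm)$ by \eqref{eq:sandwich}.
\end{proof}

To obtain \eqref{eq:lower}, take $m=W$ and $h(x)=x/\sqrt W$, so that $\Lambda=W^{-1/2}$ and $\kappa=1/12$. All entries of $A$ lie in $[-\sqrt W,\sqrt W]$ with probability at least $1-2W^2e^{-W/2}$. As $W\ge60$, we can fix an $A$ with this property for which the conclusions of Proposition~\ref{prop:random} hold. Then $f=Ah$ belongs to $\cV(d,W,L,B)$, and $\cS(f)\ge\Var(f)\ge d/24\ge1/12$.

Let $F$ be a $(K,\eps)$-approximant of $f$ with connectivity $s$. Since $\eps<1/8$, we have $\|F-f\|_{L^2}^2\le\frac14\Var(f)$ and $\cS(F)\le2K\cS(f)$. In particular, $F$ is not constant and $s\ge1$. Part (i) gives $\omega_s\ge c\,dW/K$. If $s\le W^2$, then $\omega_s\le5s\log(W)$ and \eqref{eq:lower} follows. If $s>W^2$, it holds trivially. \qed

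\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}
\label{sub:upper}

We interpolate the values of $f$ on a fine grid. Standard piecewise linear interpolation uses $d+1$ grid values at each point. Our interpolant uses only about $d/K$ of them at most points, and it is $K$ times as sensitive. Each grid value that is needed is supplied by a subnetwork with $O(b^2W)$ weights.

Fix $f\in\cV(d,W,L,B)$ and set
\[
\Gamma:=2^b,\qquad n:=\Gamma^{10},\qquad\eta:=\Gamma^{-40},\qquad\tau:=1/K,\qquad\G:=\{0,\dots,n\}^d .
\]
Then $\Gamma\ge24$, and each of $W+2$, $K$, $L$, $(WB)^L$, and $1/\eps$ is at most $\Gamma$. By induction over the layers, all preactivations and outputs of the network $f$ are bounded on $[0,2]^d$ by $2(W+1)^LB^L\le\Gamma$. Also, $|\partial_jf_i|\le\Gamma$ almost everywhere.

For $g:\G\to\R^W$ and $x\in[0,1]^d$, define the moving average along the diagonal,
\[
Ig(x):=K\int_0^\tau g(\lfloor nx+t\one\rfloor)\,dt=\sum_{k\in\G}\lambda_k(x)\,g(k),
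\]
where
\[
\lambda_k(x)=K\rho\Bigl(\min\bigl\{\tau,\min_j(k_j+1-nx_j)\bigr\}-\max\bigl\{0,\max_j(k_j-nx_j)\bigr\}\Bigr).
\]
The $\lambda_k$ are continuous and piecewise linear, they sum to $1$, and at most $d+1$ of them are nonzero at any point. For $\tau=1$ this would be interpolation on the Freudenthal--Kuhn triangulation, also known as the Lov\'asz extension \cite{Lovasz}. The discrete counterpart of $\cS$ is
\[
\cE(g):=n^{2-d}\sum_{j=1}^d\ \sum_{k\in\G,\;k_j\ge1}\|g(k)-g(k-e_j)\|_2^2 .
\]

\begin{lemma}
\label{lem:interpolation}
For every $g:\G\to\R^W$, we have $\cS(Ig)\le K\cE(g)$.
\end{lemma}

\begin{proof}
Coordinate $j$ of $\lfloor nx+t\one\rfloor$ jumps at time $\sigma_j:=\lfloor nx_j\rfloor+1-nx_j$. For almost every $x$, the numbers $0,\tau,1,\sigma_1,\dots,\sigma_d$ are distinct. Near such an $x$, the points $\lfloor nx\rfloor$ and $k^j:=\lfloor nx+\sigma_j\one\rfloor$ are constant, and
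\[
Ig(x)=g(\lfloor nx\rfloor)+K\sum_{j:\,\sigma_j<\tau}(\tau-\sigma_j)\bigl(g(k^j)-g(k^j-e_j)\bigr).
\]
Hence $\partial_jIg(x)=Kn\,1_{\sigma_j<\tau}\,(g(k^j)-g(k^j-e_j))$. Given $j$ and $k$, the conditions $\sigma_j<\tau$ and $k^j=k$ confine $x_j$ to an interval of length $\tau/n$. Once $x_j$ is fixed, they confine every other coordinate to an interval of length $1/n$. They thus define a set of measure at most $\tau n^{-d}$. Summing over $j$ and $k$ gives $\cS(Ig)\le K^2\tau\,\cE(g)=K\cE(g)$.
\end{proof}

For $\zeta\in[0,1]^d$, let $g_\zeta(k):=f((k+\zeta)/n)+2\Gamma\one$. Its entries lie in $[\Gamma,3\Gamma]$. The following lemma provides the subnetworks that evaluate it.

\begin{lemma}
\label{lem:machine}
For every $\zeta\in[0,1]^d$, there are a function $g:\G\to[0,4\Gamma]^W$ with $\max_k\|g(k)-g_\zeta(k)\|_\infty\le n^{-2}$ and a ReLU network $\Psi:\R\times\R^d\to\R^W$ such that
\[
\Psi(w,k)=w\,g(k)\quad(w\in[0,1],\ k\in\G),\qquad\Psi(0,y)=0\quad(y\in\R^d).
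\]
The network $\Psi$ has depth and connectivity $O(b^2W)$ and weight magnitude $2^{O(b)}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:machine}.
\end{proof}

\begin{lemma}
\label{lem:magnitude}
Let $r\in\N$. A ReLU network of depth $T$, connectivity $s$, and weight magnitude at most $2^r$ has the same realization as one of depth $O(rT)$, connectivity $O(rs)$, and weight magnitude at most $1$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:magnitude}.
\end{proof}

The remaining difficulty is that $\Psi$ can have exponentially large derivatives away from the grid, while a continuous network must pass through such points when it switches from one grid point to another. We arrange that these values never reach the output.

\medskip\noindent\emph{Step 1: The grid function.}
By Jensen's inequality,
\[
n^2\|f(y)-f(y-e_j/n)\|_2^2\le\int_0^1\|\partial_jf(y-te_j/n)\|_2^2\,dt .
\]
Hence the average of $\cE(g_\zeta)$ over $\zeta\in[0,1]^d$ is at most the integral of $\|Df\|_{\HS}^2$ over $[0,1+1/n]^d$. Fix a $\zeta$ for which $\cE(g_\zeta)$ does not exceed its average. Since $\|Df\|_{\HS}^2\le\Gamma^4$ and $(1+1/n)^d\le1+2d/n\le3$,
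\[
\cE(g_\zeta)\le\cS(f)+2\Gamma^5/n\qquad\text{and}\qquad\cE(g_\zeta)\le3\Gamma^4 .
\]
Take $g$ and $\Psi$ from Lemma~\ref{lem:machine}. Then $\cE(g-g_\zeta)\le12\Gamma^2/n^2$. As $\sqrt{\cE}$ is a seminorm, $\cE(g)\le\cS(f)+3\Gamma^5/n$, and Lemma~\ref{lem:interpolation} gives
\begin{equation}
\label{eq:Ig}
\cS(Ig)\le K\cS(f)+3\Gamma^{-4}.
\end{equation}
We shall work with a variant of $Ig$ in which small coefficients are switched off,
\[
G(x):=\sum_{k\in\G}\rho(\lambda_k(x)-K\eta)\,g(k)\in[0,4\Gamma]^W .
\]
Since $|\partial_j\lambda_k|\le2Kn$, we have $|\partial_jG_i|\le8\Gamma^3n$ almost everywhere. Let $E_0$ be the set of those $x$ with $0<\lambda_k(x)\le K\eta$ for some $k$. Almost everywhere outside $E_0$, we have $DG=D(Ig)$. On $E_0$, two of the numbers $0,\tau,\sigma_1,\dots,\sigma_d$ are within $\eta$ of each other. For uniform $x$, the $\sigma_j$ are independent and uniform on $(0,1]$, so
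\begin{equation}
\label{eq:E0}
|E_0|\le(d+2)^2\eta\le\Gamma^2\eta .
\end{equation}

\medskip\noindent\emph{Step 2: A network that realizes $G$ on most of the cube.}
We build three versions, one for each shift $\gamma\in\{\tau/4,\tau/2,3\tau/4\}$. The use of shifted copies to avoid the discontinuities of rounding goes back at least to \cite{Yarotsky}. Each version first computes
\[
\Delta_\gamma(x):=\min_j\dist(nx_j-\gamma,\Z)
\]
and a vector $u(x)$ that equals $\lfloor nx-\gamma\one\rfloor$ whenever $\Delta_\gamma(x)\ge\eta$. Both take $O(b)$ layers of constant width per coordinate. Indeed, let $z=nx_j-\gamma+1\in[0,2n)$. The folds $z\leftarrow|z-2^i|$, for $i=\log(n),\dots,0$, preserve the distance to $\Z$ and end in $[0,1]$, where this distance is $\min\{z,1-z\}$. If the distance is at least $\eta$, the steps $\beta_i=\clip((z-2^i)/\eta)$, $z\leftarrow z-2^i\beta_i$, run on the original $z$ for the same values of $i$, produce the binary digits of $\lfloor z\rfloor$.

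Next, the network forms $t_j:=u_j+1-nx_j$ and sorts these numbers into $t_{(1)}\le\dots\le t_{(d)}$. Batcher's sorting network \cite{Batcher} does this with $O(\log^2(d))$ layers of pairwise minima and maxima. Put $t_{(0)}:=-1$, $t_{(d+1)}:=2$, and
\[
R:=\min\{d+1,\ \lceil11d/K\rceil+120b\}.
\]
For $i=0,\dots,R-1$ and $j=1,\dots,d$, the network computes
\[
w_i:=K\rho\bigl(\min\{\tau,t_{(i+1)}\}-\max\{0,t_{(i)}\}-\eta\bigr),\qquad
y^i_j:=u_j+\clip\Bigl(\frac{t_{(i+1)}-t_j}{\eta}\Bigr),
\]
and finally
\[
G_\gamma:=\sum_{i=0}^{R-1}\Psi(w_i,y^i),\qquad
H_\gamma:=4\Gamma\,\clip\Bigl(\frac{\min\{\Delta_\gamma-\eta,\ t_{(R)}-\tau\}}{\eta}\Bigr).
\]
We claim that
\begin{equation}
\label{eq:claim}
H_\gamma(x)>0\quad\Longrightarrow\quad G_\gamma(x)=G(x).
\end{equation}
Suppose that $H_\gamma(x)>0$. Then $u=\lfloor nx-\gamma\one\rfloor$, so $t_j\in(-\gamma,1-\gamma]$. As $\tau+\gamma<1$, it follows that $\lfloor nx_j+t\rfloor=u_j+1_{t_j\le t}$ for all $t\in[0,\tau]$. The values of $\lfloor nx+t\one\rfloor$ on $[0,\tau]$ therefore correspond bijectively to the nonempty intervals $[t_{(i)},t_{(i+1)})\cap[0,\tau]$. Only $i<R$ occurs, because $t_{(R)}>\tau$. If $k$ is the value on the $i$-th interval, then $w_i=\rho(\lambda_k(x)-K\eta)$, and if that interval is empty, then $w_i=0$. When $w_i>0$, we have $t_{(i+1)}-t_{(i)}>\eta$, so that $y^i=k$ and $\Psi(w_i,y^i)=w_i\,g(k)$. When $w_i=0$, we have $\Psi(w_i,y^i)=0$ whatever the value of $y^i$. This proves \eqref{eq:claim}.

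\medskip\noindent\emph{Step 3: Combining the three versions.}
With all operations taken coordinatewise, define the ReLU network
\[
F:=\max_\gamma\,\min\{\rho(G_\gamma),H_\gamma\one\}-2\Gamma\one .
\]
By \eqref{eq:claim} and $G\ge0$, we have $\min\{\rho(G_\gamma),H_\gamma\one\}=\min\{G,H_\gamma\one\}$ on the whole cube. Consequently,
\begin{equation}
\label{eq:F}
F=\min\{G,H\one\}-2\Gamma\one,\qquad H:=\max_\gamma H_\gamma .
\end{equation}
This expression no longer involves the values of $\Psi$ away from the grid. On $\{\Delta_\gamma>\eta\}$ the vector $u$ is locally constant, and elsewhere $H_\gamma=0$. Thus $|\partial_jH_\gamma|\le4\Gamma n/\eta$, and by \eqref{eq:F}, $|\partial_jF_i|\le8\Gamma^3n/\eta$ almost everywhere.

Let $E_1:=\{H<4\Gamma\}$. Outside $E_1$ we have $F=G-2\Gamma\one$. On $E_1$, one of two events occurs.
\begin{itemize}
\item All three shifts satisfy $\Delta_\gamma<2\eta$. As $4\eta<\tau/4$, three different coordinates are responsible. This event has measure at most $(4\eta d)^3$.
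\item Some shift satisfies $\Delta_\gamma\ge2\eta$ and $t_{(R)}<\tau+\eta$. Then $R\le d$, and at least $R$ of the numbers $\lfloor nx_j-\gamma\rfloor+1-nx_j$ are below $\tau+\eta$. These numbers are independent and uniform on $(-\gamma,1-\gamma]$. For each shift, the measure of this event is at most
\[
\binom dR(2\tau)^R\le\Bigl(\frac{2ed}{KR}\Bigr)^R\le2^{-R}\le\eta^3 .
\]
\end{itemize}
Hence $|E_1|\le67\Gamma^3\eta^3$. We use three versions so that this power of $\eta$ outweighs the squared slope $\eta^{-2}$. Together with \eqref{eq:Ig} and \eqref{eq:E0}, we obtain
\begin{align*}
\cS(F)&\le\cS(Ig)+dW(8\Gamma^3n)^2\bigl(|E_0|+\eta^{-2}|E_1|\bigr)\\
&\le K\cS(f)+3\Gamma^{-4}+64\cdot68\,\Gamma^{11}n^2\eta\;\le\;K\cS(f)+\eps .
\end{align*}

For the approximation error, note that $\lambda_k(x)>0$ implies $\|(k+\zeta)/n-x\|_\infty\le2/n$. Outside $E_1$, therefore,
\[
\|F(x)-f(x)\|_\infty\le2d\Gamma/n+n^{-2}+4\Gamma(d+1)K\eta\le3\Gamma^{-8}.
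\]
On $E_1$ the error is at most $3\Gamma$. So $\|F-f\|_{L^2}^2\le9W(\Gamma^{-16}+\Gamma^2|E_1|)\le\eps^2$, and $F$ is a $(K,\eps)$-approximant of $f$.

\medskip\noindent\emph{Step 4: Size.}
Rounding and sorting take $O(b^2)$ layers with $O(d)$ weights each. Forming the $w_i$ and $y^i$ takes $O(1)$ layers and $O(Rd)$ weights. After that, only the $3R$ copies of $\Psi$ and the three numbers $H_\gamma$ are present, which accounts for $O(Rb^2W)$ weights. The final sums, minima, and maxima take $O(RW)$ weights. The depth is $O(b^2W)$ and the weight magnitude is $2^{O(b)}$. As $R=O(bd/K)$, Lemma~\ref{lem:magnitude} yields \eqref{eq:upper} and the stated depth. \qed

\section{Applications to Network Compression}
\label{sec:applications}

\subsection{Typical Deep Networks}

Entropy comparisons show that some network in a class is hard to compress. The next result shows that the connectivity--sensitivity law holds for most networks under the standard Gaussian initialization.

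\begin{corollary}
\label{cor:typical}
Let $f(x)=A_L\,\rho(\cdots\rho(A_1x)\cdots)$, where $A_1,\dots,A_L\in\R^{W\times W}$ have independent centered Gaussian entries of variance $2/W$. With probability at least $1-CL/W$, the map $f$ belongs to $\cV(W,W,L,1)$, we have $\Lip(f)\le5^L$, and every circuit $F$ of connectivity at most $s$, where $1\le s\le W^2$, satisfies
\begin{equation}
\label{eq:cosine}
\biggl(\int\langle DF,Df\rangle\,dx\biggr)^2\le C^L\,\frac{s\log(W)}{W^2}\,\cS(F)\,\cS(f).
\end{equation}
If moreover $\|F-f\|_{L^2}^2\le\frac14\Var(f)$, then
\begin{equation}
\label{eq:typical}
\cS(F)\ge c^L\,\frac{W^2}{s\log(W)}\,\cS(f)\qquad\text{and}\qquad\Lip(F)\ge c^L\,\frac{W}{\sqrt{s\log(W)}}.
\end{equation}
\end{corollary}

\begin{proof}
We may assume $W\ge2$. The operator norm of a standard Gaussian $W\times W$ matrix exceeds $3\sqrt W$ with probability at most $e^{-W/2}$ \cite[Theorem 6.1]{Wainwright}. So, with probability at least $1-CL/W$, all entries lie in $[-1,1]$ and $\|A_\ell\|_{\op}^2\le18$ for all $\ell$. Write $f=A_Lh$. Then $h$ is $\Lambda$-Lipschitz with $\Lambda^2=18^{L-1}$.

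It remains to bound $\Var(h)$ from below. Fix $y\ne y'$ in $\R^W$, and let $X=\|\rho(A_\ell y)-\rho(A_\ell y')\|_2^2/\|y-y'\|_2^2$. The identity $t=\rho(t)-\rho(-t)$ and the symmetry of the distribution of $A_\ell$ give $\E X\ge1/2$. The rows of $A_\ell$ are independent and $\rho$ is $1$-Lipschitz, so $X$ has variance at most $12/W$. Hence $X<1/4$ with probability at most $192/W$. Applying this layer by layer, we see that for each pair $x,x'$ the inequality
\[
\|h(x)-h(x')\|_2^2\ge4^{1-L}\|x-x'\|_2^2
\]
fails with probability at most $192L/W$. Give pairs in the cube the probability density proportional to $\|x-x'\|_2^2$. By Markov's inequality, with probability at least $1-384L/W$ the failing pairs have mass at most $1/2$. Since $\Var(h)=\frac12\iint\|h(x)-h(x')\|_2^2\,dx\,dx'$, we then have $\Var(h)\ge4^{1-L}W/24$.

Now condition on $A_1,\dots,A_{L-1}$, and apply Proposition~\ref{prop:random} to $\sqrt{2/W}\,h$ with $\kappa=72^{-L}$ and $d=m=W$. As $\omega_s\le5s\log(W)$, this gives \eqref{eq:cosine} and the first bound in \eqref{eq:typical}. The second follows from $\cS(F)\le W\Lip(F)^2$ and $\cS(f)\ge\Var(f)\ge\Var(h)$.
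\end{proof}

Fix $L$ and $\eps$, and let $W$ be large. Corollary~\ref{cor:typical} and \eqref{eq:upper} show that the smallest $(K,\eps)$-approximant of a typical network has connectivity $W^2/K$, up to powers of $\log(W)$, for every $K\in[2,W]$. By \eqref{eq:cosine}, a network with $o(W^2/\log(W))$ connections has a Jacobian that is asymptotically orthogonal to that of $f$. Thus, if derivatives are to be reproduced with any nontrivial accuracy, no architecture saves more than a logarithmic factor.

\subsection{Compression under a Depth Constraint}

We finally compare the two obstructions to compression, entropy and sensitivity. For a single dense layer they are the only ones: the achievable compression ratio is the smaller of the depth and the permitted gain in sensitivity, up to logarithmic factors.

\begin{corollary}
\label{cor:depth}
There is an absolute constant $C_1$ for which the following holds. Let $W\ge64$ be a power of $2$, $K\in[2,W]$, $\eps\in(0,1/8)$, $b=\lceil\log((W+1)/\eps)\rceil$, and $T\in\N$ with $T\ge C_1b^3$. Let $s^*$ be the least number such that every map $x\mapsto Ax$ with $A\in[-1,1]^{W\times W}$ has a $(K,\eps)$-approximant among the ReLU networks of weight magnitude at most $1$, depth at most $T$, and connectivity at most $s^*$. Then
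\[
\frac cb\cdot\frac{W^2}{\min\{K,T\}}\le s^*\le Cb^7\cdot\frac{W^2}{\min\{K,T\}}.
\]
\end{corollary}

\begin{proof}
For the upper bound, let $p\ge2$ be the largest power of $2$ not exceeding $\min\{K,2T/(C_1b^3)\}$, and cut $A$ into $p\times p$ blocks. Theorem~\ref{thm:main} gives each block a $(p,\eps/W^2)$-approximant of connectivity $O(b^4p)$. By construction these networks have a common depth $O(b^3p)$, which is less than $T$ if $C_1$ is large. Run them in parallel and add the outputs within each block row. The errors sum to at most $\eps$. The Jacobians occupy disjoint blocks, so the sensitivities add up to at most $K\|A\|_{\HS}^2+\eps$. The total connectivity is $O(b^4W^2/p)$.

For the lower bound, the map used to prove \eqref{eq:lower} is linear with entries in $[-1,1]$, so $s^*\ge cW^2/(bK)$. The dependence on $T$ comes from the entropy argument of \cite{OB}. Clearly $s^*\le W^2$, so after deleting unused neurons we may assume width at most $2W^2$. By \cite[Lemma 2.2]{OB}, changing each weight by at most $\delta$ within $[-1,1]$ changes each output on the cube by at most $T(2W^2+1)^T\delta$. Rounding the nonzero weights to $O(Tb)$ bits therefore changes the realization by at most $\eps$ in $L^2$, and leaves $2^{O(s^*Tb)}$ possible realizations. The $2^{W^2}$ maps with $A\in\{-1,1\}^{W\times W}$ have pairwise distance at least $1/\sqrt3>4\eps$, so they lead to different rounded networks. Hence $s^*Tb\ge cW^2$.
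\end{proof}

\appendix

\section{Notation and Basic Definitions}
\label{app:notation}

We write $\log$ and $\ln$ for the logarithms to base $2$ and $e$, and $\clip(t):=\rho(t)-\rho(t-1)\in[0,1]$. The symbols $\one$ and $e_j$ denote the all-ones vector and the $j$-th unit vector. Floors of vectors are taken coordinatewise. For matrices, $\langle J,J'\rangle=\sum_{i,j}J_{ij}J'_{ij}$, the associated Hilbert--Schmidt norm is $\|\cdot\|_{\HS}$, and $\|\cdot\|_{\op}$ is the Euclidean operator norm. The Jacobian of $F$ is $DF$, and $\Lip(F)$ is its Euclidean Lipschitz constant on the cube.

Integrals without a stated domain are over $[0,1]^d$, and $|E|$ is the Lebesgue measure of a subset $E$ of the cube. We set $\|F\|_{L^2}^2=\int\|F(x)\|_2^2\,dx$, $\Cov(F,f)=\int\langle F,f\rangle-\langle\int F,\int f\rangle$, and $\Var(f)=\Cov(f,f)$. The covering number $N(\delta,\mathcal{X},\|\cdot\|)$ is the least number of closed $\delta$-balls with centers in $\mathcal{X}$ that cover $\mathcal{X}$. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants that may change from line to line.

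In a ReLU network, a real number $t$ is carried through a layer as the pair $\rho(t),\rho(-t)$, at a cost of $O(1)$ weights. All our counts include this cost. Placing such a layer between two networks composes them, with connectivity of the order of the sum of theirs. Absolute values, and minima and maxima of two numbers, take $O(1)$ weights.

\section{Further Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:machine}}
\label{app:machine}

We store a whole layer in the digits of one real number, as in \cite{VYS}, and read it by bit extraction \cite{BMM}. We also store each column of a weight matrix in one number, so that it is multiplied by a scalar in a single operation. This is the classical Kronecker substitution.

\medskip\noindent\emph{Passage to integers.}
Let $((A_\ell,v_\ell))_{\ell=1}^{L'}$, with $L'\le L$, realize $f$, and pad all layers after the input to width $W$. Add $A_1\zeta/n$ to $v_1$ and $2\Gamma\one$ to $v_{L'}$. The recursion $h^0=k/n$, $h^\ell=\rho(A_\ell h^{\ell-1}+v_\ell)$ then ends with $h^{L'}=g_\zeta(k)$, since this vector is positive. All preactivations are bounded by $3\Gamma$, and $\|h^\ell\|_\infty\le\Gamma$ for $\ell<L'$.

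Let $Q:=\Gamma^{24}$. Round the entries of $QA_\ell$ and $Q^2v_\ell$ toward zero to obtain integer arrays $\hat A_\ell$ and $\hat v_\ell$. Define integer vectors by
\[
a^0:=Qk/n,\qquad z^\ell:=\hat A_\ell\,a^{\ell-1}+\hat v_\ell,\qquad a^\ell:=\rho(\lfloor z^\ell/Q\rfloor).
\]
The errors $\delta_\ell:=\|a^\ell/Q-h^\ell\|_\infty$ satisfy $\delta_0=0$ and $\delta_\ell\le WB\,\delta_{\ell-1}+(W\Gamma+2)/Q$. Hence
\[
\delta_\ell\le L(WB)^L\,\Gamma^2/Q\le n^{-2}.
\]
We set $g(k):=a^{L'}/Q$. The same estimate shows that $z^\ell/Q^2$ is within $1$ of the true preactivation. Thus $\|z^\ell\|_\infty\le4\Gamma Q^2<2^{r-1}$, where $r:=50b+1$.

\medskip\noindent\emph{Reading digits.}
For a list $y$ of integers in $[0,2^r)$, define the word $[y]:=\sum_iy_i\,2^{-(r+1)i}$. In its terminating binary expansion, any $r+1$ consecutive digits include a zero. If a number $Z\in[0,1)$ has this property, then $Z\ge1/2$ when its first digit is $1$, and $Z\le1/2-2^{-r-2}$ when it is $0$. The step
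\begin{equation}
\label{eq:digit}
\beta:=\clip\bigl(1+2^{r+2}(Z-1/2)\bigr),\qquad Z\leftarrow2Z-\beta
\end{equation}
therefore returns the first digit, removes it, and preserves the property. It takes $O(1)$ layers and weights. Repeating it $r+1$ times yields the digits of $y_1$ and leaves the word of the remaining entries. Any fixed linear combination of the digits can be accumulated along the way.

\medskip\noindent\emph{Simulating the layers.}
The word $Z_\ell:=[z^\ell+2^{r-1}\one]$ is an affine function of $a^{\ell-1}$, namely
\[
Z_\ell=\alpha_{\ell,0}+\sum_j\alpha_{\ell,j}\,a_j^{\ell-1},\qquad\alpha_{\ell,j}:=\sum_{i=1}^W2^{-(r+1)i}(\hat A_\ell)_{ij}\quad(j\ge1),
\]
with $\alpha_{\ell,0}:=[\hat v_\ell+2^{r-1}\one]$. All these coefficients lie in $[-1,1]$. In particular, $Z_1$ is obtained from $k$ with $O(d)$ weights.

Given $Z_\ell$, read its entries $y_j=z_j^\ell+2^{r-1}$ in turn. As $Q$ is a power of $2$ that divides $2^{r-1}$, the number $\lfloor y_j/Q\rfloor$ is a linear combination of the digits of $y_j$, and $a_j^\ell=\rho(\lfloor y_j/Q\rfloor-2^{r-1}/Q)$. Add $\alpha_{\ell+1,j}\,a_j^\ell$ to an accumulator initialized at $\alpha_{\ell+1,0}$. After $W$ rounds the accumulator holds $Z_{\ell+1}$. For $\ell=L'$, start the accumulator at $0$ and use the coefficients $2^{-(r+1)j}$, which produces the word $[a^{L'}]$. This part has constant width and $O(LWr)$ layers.

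\medskip\noindent\emph{Producing the outputs.}
Reading the $W$ outputs one after another would force us to carry them through about $Wr$ layers, which is too expensive. Instead, pad $a^{L'}$ with zeros to a length that is a power of $2$ and less than $2W$. A word with $2p$ entries can be split into two words with $p$ entries each, by reading the first $p$ entries into an accumulator. This takes constant width and $O(pr)$ layers. Split all current words in parallel until each has a single entry. Every level costs $O(Wr)$ weights, so the total is $O(Wr\log(W))$. The input $w$ is carried alongside throughout.

Finally, for each of the $W$ single-entry words, extract the digits $\beta_1,\dots,\beta_{r+1}$ by \eqref{eq:digit} and output
\[
Q^{-1}\sum_{i=1}^{r+1}2^{r+1-i}\min\{w,\beta_i\}.
\]
For $k\in\G$ and $w\in[0,1]$, we have $\beta_i\in\{0,1\}$ and $\min\{w,\beta_i\}=w\beta_i$, so the output is $w\,g(k)$. For an arbitrary input $y\in\R^d$ we still have $\beta_i\ge0$, so the output vanishes when $w=0$. Since $L\le b$, $\log(W)\le b$, and $r=O(b)$, depth and connectivity are $O(b^2W)$ and the weight magnitude is $2^{O(b)}$. \qed

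\subsection{Proof of Lemma~\ref{lem:magnitude}}
\label{app:magnitude}

Append a layer that writes each output $t$ as $\rho(t)-\rho(-t)$. Hidden neurons with no nonzero incoming weight and zero bias vanish identically and can be ignored, which leaves $O(s)$ hidden neurons. Replace each of them, with preactivation $z$, by two copies of $\rho(2^{-r}z)$. Follow these by $r$ layers of two neurons, each of which receives the sum of the preceding pair. Either neuron of the last pair has value $\rho(z)$, and all weights lie in $[-1,1]$. \qed

\end{document}
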